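# UPHILL STEPS AND THE COMPLEXITY OF LINEAR-MODEL TRUST REGION ALGORITHMS WITH BOUNDED RADIUS EXPANSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much nonmonotonicity is worth to a trust region (TR) algorithm that minimizes a linear model exactly and whose step length grows by at most a fixed factor $\tau\ge4$ per step. The objective is bounded below and has Lipschitz gradient and Hessian, and the dimension is unrestricted. Suppose that an iterate may exceed the best function value so far by $\sigma$, where $\varepsilon^2\le\sigma\le\varepsilon$. Then the optimal worst-case cost of finding a gradient of norm at most $\varepsilon$ is $\varepsilon^{-3/2+o(1)}\sigma^{-1/4}$. In particular, an algorithm that knows the Lipschitz constants and keeps all its step lengths within a factor of four needs only $O(\varepsilon^{-7/4}\ln(1/\varepsilon))$ gradients, which is the optimal first-order rate up to the logarithm. Monotone algorithms of the same class need $\varepsilon^{-2+o(1)}$ steps, however they use past reduction ratios.

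*Key words:* trust region method, nonmonotone method, worst-case complexity, Chebyshev stepsizes, unconstrained optimization.

## 1. Introduction

We study the problem
$$\min f(x),\qquad x\in R^n, \tag{1.1}$$
where $f$ is twice continuously differentiable and, for all $x,y$,
$$\|\nabla^2f(x)\|\le1,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\|x-y\|,\qquad f(x_1)-\inf f\le1. \tag{1.2}$$
Norms are Euclidean and $x_1$ is the starting point. We write $g=\nabla f$ and $g_k=g(x_k)$, and we seek a point with $\|g\|\le\varepsilon$.

When the model Hessian is zero, the solution of the TR subproblem is
$$s_k=-\Delta_k\,g_k/\|g_k\|,\qquad x_{k+1}=x_k+s_k, \tag{1.3}$$
where only accepted steps are numbered. The radius rule and the acceptance test then make up the whole algorithm. The usual radius rules limit expansion, which we express by
$$\Delta_1\le1,\qquad \Delta_{k+1}\le\tau\Delta_k. \tag{1.4}$$

Nonmonotone methods [7, 10, 18] accept some uphill steps in order to move faster through curved narrow valleys. Dai and Xu [6] proposed a different use of the history. They accept only downhill steps, but update the radius from a weighted mean of past reduction ratios, and they ask for the best weights. Two questions lie behind this proposal. Can a better radius rule replace nonmonotonicity? If it cannot, how much is an uphill step worth?

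We measure nonmonotonicity by the test
$$f(x_{k+1})\le\min_{i\le k}f(x_i)+\sigma, \tag{1.5}$$
which is used in record-to-record travel [9]. A sequence satisfying (1.3)–(1.5) is called *$(\tau,\sigma)$-admissible*. Let $N(\varepsilon,\sigma,\tau)$ be the least $N$ with the following property: on every problem (1.2), in any dimension, one deterministic algorithm produces an admissible sequence ending with $\|g\|\le\varepsilon$, using at most $N$ steps and $N$ evaluations of $(f,g)$. For fixed $\tau\ge4$ we prove
$$N(\varepsilon,\sigma,\tau)=\begin{cases}\varepsilon^{-2+o(1)}, & 0\le\sigma\le\varepsilon^2,\\ \varepsilon^{-3/2+o(1)}\,\sigma^{-1/4}, & \varepsilon^2\le\sigma\le\varepsilon.\end{cases} \tag{1.6}$$
The exponent thus falls from $2$ to $7/4$ as $\sigma$ grows to $\varepsilon$. A larger $\sigma$ cannot lower it further, since every deterministic first-order method needs $\Omega(\varepsilon^{-7/4})$ evaluations on this class [19].

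The order $\varepsilon^{-2}$ is essentially sharp for standard steepest descent [4], and the analysis of nonmonotone methods in [5] gives the same order. Jarre [12] showed that descent paths need very many segments on one particular valley function. In the setting of direct search, Ding, Tran and Vicente [8] ask when nonmonotone acceptance has a provable advantage. Radius rules based on past ratios are studied for exact Hessians in [13].

The rate $O(\varepsilon^{-7/4})$ is attained with momentum [16]. The results closest to ours are those of He and Jiang [11], who attain it by stepsizes alone, and of Liu, Zeng and Zhang [17], who do so monotonically up to a logarithmic factor. Both use stepsizes that jump by a power of $1/\varepsilon$, and neither imposes (1.4). By (1.6), either monotonicity or bounded expansion is compatible with the exponent $7/4$, but the two together are not.

Our algorithm rests on an identity. On a quadratic with Hessian $A$, two gradient steps with stepsizes $\alpha,\alpha'$, where $\alpha+\alpha'=a$ and $\alpha\alpha'=a\theta$, give the displacement
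$$-a(I-\theta A)g=-a\,\nabla\big(f-\tfrac\theta2\|g\|^2\big). \tag{1.7}$$
Suppose that the iterate lies on a valley wall of curvature $1/\theta$. The first step goes down to the floor and the second climbs back. Their lengths are nearly equal even when $a$ is very large. Thus steps of nearly constant length can carry out a long-step method on an auxiliary function. The main difficulty is that the wall is unknown and changes, and that steeper directions may appear at any time. We control all of this with the merit function $f-\Delta\|g\|$.

Oscillation across a valley under normalized steps is analysed in [2, 3], and the direction in (1.7) is the extragradient direction [14]. Our stepsize tables use the reversed Lebedev–Finogenov ordering [1, 15]. The idea of stabilizing this ordering by inserting shorter tables appears in [11]. We need a different error bound and use a different insertion.

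The algorithm is described in the next section and analysed in Section 3. Section 4 proves the matching lower bound, and Section 5 contains some conclusions.

## 2. The Algorithm

Let $0<\varepsilon\le1/4$, $J=\lceil\log_2(1/\varepsilon)\rceil$ and $w=\lceil\log_2J\rceil$. For $0<\gamma\le1$ put $\gamma'=(1+\sqrt{1-\gamma})/2$. We define lists of numbers by concatenation:
$$\begin{aligned}S(0,\gamma)&=(1/\gamma),\\ S(j,\gamma)&=\big(S(j-1,\gamma'),\ W_{j-w},\ S(j-1,1-\gamma')\big),\\ W_j&=\big(S(0,1),S(1,1),\dots,S(j-1,1)\big).\end{aligned} \tag{2.1}$$
Here $j\ge1$, and $W_j$ is empty for $j\le0$.

The algorithm uses absolute constants $\kappa_1\ge\kappa_2\ge\kappa_3>0$, chosen sufficiently small in this order. It also uses a base radius $\Delta$ and a length $b$, with
$$J\varepsilon\le\Delta\le\kappa_3\sqrt\varepsilon/J,\qquad b=\kappa_2\Delta/J. \tag{2.2}$$
At a point $x$ we define
$$G=\|g(x)\|,\qquad d=g(x)/G,\qquad v=g(x-\Delta d),\qquad R=(G-d^Tv)/\Delta. \tag{2.3}$$
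Thus $R$ estimates the curvature along the gradient.

**Algorithm 2.1**

*Step 1.* Given $\varepsilon$ and $\Delta$ satisfying (2.2), set $x:=x_1$.

*Step 2.* Compute (2.3). If $\Delta\|v\|^2>b\varepsilon G$, go to Step 4.

*Step 3 (sweep).* Set $\theta=1/R$, and let $j_0$ be the least integer with $4^{j_0}\theta\ge3b/\varepsilon$. For $j=j_0,j_0-1,\dots,1$, run *block* $j$: set $\bar x:=x$ and do the following for each entry $h$ of $W_j$ in order.

- (a) If $\theta\|g(x)\|>(1+\kappa_1)\Delta$, go to Step 4.
- (b) Compute $p=g(x-\theta g(x))$. If $4\theta\|p\|>b$, go to Step 4.
- (c) Set $a=\min\{4\theta h,\ b/\|p\|\}$. Find $\alpha\le\alpha'$ with $\alpha+\alpha'=a$ and $\alpha\alpha'=a\theta$. Set $x:=x-\alpha g(x)$ and then $x:=x-\alpha'g(x)$.
- (d) If $\|x-\bar x\|\ge b/3$, end this block. We then say that it is *cut*.

*Step 4 (reflection).* Compute (2.3) at the current point. Set $\ell=\Delta+G/R$ if $\Delta R\ge G/2$, and $\ell=3\Delta$ otherwise. Set $x:=x-\ell d$ and go to Step 2.

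The algorithm stops as soon as an evaluated gradient has norm at most $\varepsilon$. If that gradient is $v$ or $p$, it takes one last step to the corresponding point.

In (c) we have $a\ge4\theta$, so the two stepsizes are real and $\theta<\alpha\le2\theta$. We call these two steps a *pair*. One pass through Steps 2–4 is a *cycle*.

## 3. Complexity of Algorithm 2.1

In the lemmas of this section, $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute. They do not depend on $\kappa_1,\kappa_2,\kappa_3$ once these are small enough. By (2.2),
$$\Delta^3\le\kappa_3b\varepsilon. \tag{3.1}$$

For a list $U=(h_1,\dots,h_l)$, put $P_U(z)=\prod_k(1-h_kz)$. A *prefix* of $W_j$ is a nonempty initial segment whose last entry may be lowered to any number that is at least $1$.

**Lemma 3.1.** *Let $1\le j\le J$ and $0\le z\le1$.*

*(i) The list $W_j$ has at most $3\cdot2^j$ entries. All are at least $1$, and their sum is at most $4^j$. The first is $1$ and the last is at least $4^j/10$.*

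*(ii) $|P_{W_j}(z)|\le(1+4^{j-1}z)^{-1}$.*

*(iii) Every prefix $U=(h_1,\dots,h_l)$ of $W_j$ satisfies $|P_U(z)|\le1-z$ and $|1-P_U(z)|\le4^jz$. If $B$ is symmetric with spectrum in $[0,1]$, then for any vectors $e_k$,*
$$\Big\|\sum_{k=1}^lh_k\prod_{i=k+1}^l(I-h_iB)\,e_k\Big\|\le CJ^24^j\max_k\|e_k\|. \tag{3.2}$$

*Proof.* (i) The length $n_j$ of $S(j,\gamma)$ satisfies $n_j=2n_{j-1}+\sum_{i<j-w}n_i$. Since $n_{i+1}\ge2n_i$, we get $n_j\le2(1+2^{-w})n_{j-1}$, and so $n_j\le3\cdot2^j$.

Because $4\gamma'(1-\gamma')=\gamma$, induction bounds the sum of the entries of $S(j,\gamma)$ by $(1+4^{-w})^j4^j/\gamma\le3\cdot4^j/\gamma$. Summing over the lists in $W_j$ gives the bounds on its length and its sum.

If $\gamma=\sin^2t$ with $0<t\le\pi/2$, then $1-\gamma'=\sin^2(t/2)$. Hence the last entry of $W_j$ is $\sin^{-2}(\pi/2^j)\ge4^j/10$. The other claims are immediate.

(ii) Let $q_0=z$ and $q_j=4q_{j-1}(1-q_{j-1})$. Then $0\le q_j\le\min\{1,4^jz\}$, $q_j'(0)=4^j$, and
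$$\Big(1-\frac{q_{j-1}}{\gamma'}\Big)\Big(1-\frac{q_{j-1}}{1-\gamma'}\Big)=1-\frac{q_j}\gamma .$$
By induction, $P_{S(j,\gamma)}$ is $1-q_j/\gamma$ times a product of factors $1-q_i\in[0,1]$. Hence $|P_{W_j}|\le\Phi_j:=\prod_{i<j}(1-q_i)$. Since $q_j=4^jz\Phi_j$,
$$\Phi_j=\Phi_{j-1}(1-4^{j-1}z\Phi_{j-1})\le\frac{\Phi_{j-1}}{1+4^{j-1}z\Phi_{j-1}}\le\frac1{1+4^{j-1}z}.$$

(iii) Both $P_U$ and the vector in (3.2) are affine in $h_l$, and the first entry cannot be lowered. It therefore suffices to treat unaltered initial segments.

Induction on (2.1) shows that every proper initial segment of $S(j,\gamma)$, and every initial segment of $W_j$, is a concatenation of lists $S(i,\tilde\gamma)$ with $\tilde\gamma\ge1/2$. So $P_U$ is a product of factors $1-q_i/\tilde\gamma$ of modulus at most $1$, one of which is $1-z$. This gives the first bound. Summing over these factors gives the second:
$$|1-P_U|\le\sum q_i/\tilde\gamma\le-zP_U'(0)\le4^jz.$$

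For (3.2), cover $[0,1]$ by the intervals $I_m=[4^{-m-1},4^{-m}]$, $0\le m<J$, and $I_J=[0,4^{-J}]$. Fix $m$ and define
$$\mathcal A(U)=\sum_kh_k\max_{z\in I_m}\Big|\prod_{i>k}(1-h_iz)\Big|.$$
For a concatenation we have $\mathcal A(U,V)\le\mathcal A(U)\max_{I_m}|P_V|+\mathcal A(V)$. Let $K_j$ be the supremum of $\gamma4^{-i}\mathcal A(S(i,\gamma))$ over $i\le j$ and all $\gamma$, so that $K_0=1$. On $I_m$,
$$q_{j-1}\le\bar q_j:=\min\{1,4^{j-1-m}\},\qquad |P_{W_{j-w}}|\le\Gamma_j:=\min\{1,4^{m+w+2-j}\}.$$
Also $\mathcal A(W_{j-w})\le K_{j-1}4^{j-w}/3$. Therefore
$$\mathcal A(S(j,\gamma))\le K_{j-1}\Big[\frac{4^{j-1}}{1-\gamma'}+\max_{I_m}\Big|1-\frac{q_{j-1}}{1-\gamma'}\Big|\Big(\frac{4^{j-w}}3+\Gamma_j\frac{4^{j-1}}{\gamma'}\Big)\Big].$$
Multiply by $\gamma4^{-j}=\gamma'(1-\gamma')4^{1-j}$ and use $|1-\gamma'-q_{j-1}|\le\min\{1,\,1-\gamma'+\bar q_j\}$. This yields
$$K_j\le K_{j-1}(1+\bar q_j\Gamma_j+2\cdot4^{-w}).$$
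The product $\bar q_j\Gamma_j$ equals $1$ for at most $w+2$ indices, and its other values sum to at most $2/3$. Thus $K_J\le C2^w\le CJ$.

The entries of $S(i,\tilde\gamma)$ sum to at least $4^i/\tilde\gamma$, so the decomposition of $U$ gives $\mathcal A(U)\le CJ4^j$. Splitting the spectrum of $B$ among the $J+1$ intervals proves (3.2). □

We now introduce the merit function
$$E(x)=f(x)-\Delta\|g(x)\|. \tag{3.3}$$
Since $f-\inf f\ge\|g\|^2/2$, we have $E\ge\inf f-\Delta^2/2$. With the notation (2.3), put $v_\perp=v-(d^Tv)d$, so that
$$g(x)-v=\Delta Rd-v_\perp. \tag{3.4}$$

**Lemma 3.2.** *A reflection from $x$ to $x'$ has length in $[\Delta,3\Delta]$ and satisfies*
$$E(x')\le E(x)-\tfrac15\min\{\Delta G,\ \Delta\|v\|^2/G\}+C\Delta^3. \tag{3.5}$$
*If $\Delta R\ge G/2$, then also*
$$E(x')\le f(x)-\frac{G^2}{2R}-\frac{\Delta^2R}2-\Delta\Big(\sqrt{\Delta^2R^2+\|v_\perp\|^2}-\Delta R\Big)+C\Delta^3. \tag{3.6}$$

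*Proof.* The bounds on $\ell$ follow from its definition. By (1.2) and (3.4), $\nabla^2f(x)d=Rd-v_\perp/\Delta+O(\Delta)$. Hence
$$f(x')=f(x)-\ell G+\tfrac12\ell^2R+O(\Delta^3),\qquad g(x')=(G-\ell R)d+(\ell/\Delta)v_\perp+O(\Delta^2).$$

If $\Delta R<G/2$, then $\ell=3\Delta$. Using $\|g(x')\|\ge3\Delta R-G-C\Delta^2$, we obtain
$$E(x')\le f(x)-2\Delta G+\tfrac32\Delta^2R+C\Delta^3\le E(x)-\tfrac14\Delta G+C\Delta^3.$$

Otherwise, substituting $\ell=\Delta+G/R$ gives (3.6). Put $t_1=d^Tv/G\le1/2$ and $t_2=\|v_\perp\|/G$. Apart from the term $C\Delta^3$, the right side of (3.6) lies below $E(x)$ by
$$\Delta G\Big[\frac{t_1^2}{2(1-t_1)}+\sqrt{(1-t_1)^2+t_2^2}-(1-t_1)\Big].$$
If $t_1\le-1$, the bracket is at least $1/4$. If $t_1>-1$, it is at least
$$t_1^2/4+\sqrt{4+t_2^2}-2\ge\tfrac15\min\{1,\,t_1^2+t_2^2\}.$$
This proves (3.5). □

Next consider a sweep that starts at $y_0$. Let $\varphi$ be the quadratic Taylor model of $f$ at $y_0$, and let $A=\nabla^2f(y_0)$. Within distance $4\Delta$ of $y_0$, the error $e(x)=g(x)-\nabla\varphi(x)$ satisfies $\|e(x)\|\le\nu:=8\Delta^2$, and $|f-\varphi|\le C\Delta^3$. Define
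$$u(x)=(I-\theta A)g(x),\qquad T_j=4^{j+1}\theta,\qquad T=T_{j_0},\qquad Z=J^2T\nu.$$
By Lemma 3.1(i), the numbers $a$ used in block $j$ sum to at most $T_j$.

**Lemma 3.3.** *(i) We have $1\le\theta\le2b/\varepsilon$, $1\le j_0\le J$, $12b/\varepsilon\le T\le48b/\varepsilon$ and $Z\le C\kappa_3^2b$. Moreover,*
$$\big|\theta\|g(y_0)\|-\Delta\big|\le2\kappa_2\Delta,\qquad \theta\|u(y_0)\|^2\le Cb\varepsilon,\qquad \theta|g(y_0)^Tu(y_0)|\le C\Delta^3. \tag{3.7}$$

*(ii) If $y$ is $y_0$ or the end point of a pair, then $\|y-y_0\|\le2\kappa_2\Delta$ and $\theta\|g(y)\|\ge(1-C\kappa_2)\Delta$. All points used in the cycle lie within $4\Delta$ of $y_0$, and all its steps have length in $[3\Delta/4,3\Delta]$.*

*(iii) A pair with $a<4\theta h$ cuts its block. Block $j_0$ is cut, unless (a), (b) or termination intervenes.*

*Proof.* (i) At $y_0$ we have $\Delta\|v\|^2\le b\varepsilon G$ and $\|v\|>\varepsilon$. Hence $\Delta\|v\|\le bG$ and $\Delta/G\le b/\varepsilon$. Since $\theta G/\Delta=(1-d^Tv/G)^{-1}$, we get the first bound in (3.7), and $0<\theta\le2\Delta/G\le2b/\varepsilon$. Also $R\le1$ by (1.2). The bounds on $j_0$, $T$ and $Z$ now follow from their definitions and (2.2).

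By (3.4), $\Delta Ad=(\Delta/\theta)d-v_\perp+O(\nu)$. Therefore
$$u(y_0)=(\theta G/\Delta)v_\perp+O(\nu).$$
This gives the rest of (3.7), and also $\theta\|u(y_0)\|\le Cb$.

(ii) and (iii). We use induction over the pairs. Let a pair start at $y$, with $\|y-y_0\|\le2\kappa_2\Delta$. By test (a), both $y'=y-\alpha g(y)$ and $y-\theta g(y)$ lie within $4\Delta$ of $y_0$. Hence $\|p-u(y)\|\le2\nu$, and the pair ends at
$$y^+=y-a\,u(y)-\alpha'\big(e(y')-e(y)\big). \tag{3.8}$$
It follows that $\|y^+-y+ap\|\le4T\nu\le b/3$, and so $\|y^+-y\|\le4b/3$. By (d), the end points of pairs in one block stay within $2b$ of its start. They therefore stay within $2Jb=2\kappa_2\Delta$ of $y_0$, which completes the induction.

If $a<4\theta h$, then $a\|p\|=b$. Thus $\|y^+-y\|\ge2b/3$, and the block is cut. This happens at the last entry of block $j_0$ if that entry is used, because there $4\theta h\|p\|>T\varepsilon/10>b$.

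Let $\Pi$ project onto the eigenvectors of $A$ with $|\theta\lambda|\le2$. The other eigenvalues satisfy $|1-\theta\lambda|\ge1$, so $\|(I-\Pi)g(y_0)\|\le\|u(y_0)\|$. Consequently
$$\theta\|\Pi g(y)\|\ge\theta\|g(y_0)\|-\theta\|u(y_0)\|-2\|y-y_0\|-\theta\nu\ge(1-C\kappa_2)\Delta.$$
The first step of a pair therefore has length between $(1-C\kappa_2)\Delta$ and $2(1+\kappa_1)\Delta$. The same holds for a final step to $y-\theta g(y)$. The length of the second step of a pair differs from that of the first by at most $4b/3$. Together with Lemma 3.2, this proves the remaining claims. □

We work in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$. The function
$$F=\varphi-\tfrac\theta2\|\nabla\varphi\|^2$$
is a sum of quadratics $F_i$ of one variable, whose second derivatives are $\beta_i=\lambda_i(1-\theta\lambda_i)\le1/(4\theta)$. Let $y$ be the point at which the sweep passes to Step 4. Let $\delta_i$ be the change of $F_i$ from $y_0$ to $y$, and put
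$$\mathcal D=\sum_i|\delta_i|+\theta\|u(y)\|^2.$$

**Lemma 3.4.** *If the sweep is not ended by test (a), then*
$$\mathcal D\ge cb\varepsilon,\qquad F(y)-F(y_0)\le-\sum_i|\delta_i|+C\kappa_3\mathcal D. \tag{3.9}$$

*Proof.* If test (b) ends the sweep, put $t=\theta$. Otherwise let $j_*$ be the smallest index of a cut block, which exists by Lemma 3.3(iii), and put $t=T_{j_*}$. In this second case every block $j<j_*$ uses the whole unaltered list $W_j$.

We shall find numbers $D_i,\omega_i\ge0$ such that
$$\delta_i\le-D_i+\omega_i,\qquad \sum_i\omega_i\le CZ^2/t. \tag{3.10}$$
If no pair is taken, they can all be zero. Otherwise we write (3.8) as
$$y^+-y=-a\big(\nabla F(y)-\theta Ae+\tilde e\big), \tag{3.11}$$
where $y$ is here the start of the pair, $e=e(y)$ and $\tilde e=(\alpha e(y)+\alpha'e(y'))/a$. Both errors have norm at most $\nu$.

*Coordinates with $\beta_i\le0$.* Let $s$ be the $i$-th component of (3.11). The pair changes $F_i$ by
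$$-s^2/a-\tilde e_is+\theta\lambda_ie_is+\beta_is^2/2.$$
We have $|\tilde e_is|\le s^2/(4a)+a\tilde e_i^2$. If $|\theta\lambda_i|\le2$, then $|\theta\lambda_ie_is|\le s^2/(4a)+4ae_i^2$. If $|\theta\lambda_i|>2$, then $|\beta_i|\ge\theta\lambda_i^2/2$, and so $|\theta\lambda_ie_is|\le|\beta_i|s^2/2+\theta e_i^2$. In both cases the change is at most
$$-s^2/(2a)+a(4e_i^2+\tilde e_i^2).$$
Let $D_i$ be the sum of $s^2/(2a)$ over the sweep, and let $\omega_i$ be the sum of the second terms. These $\omega_i$ total at most $CT\nu^2\le CZ^2/t$.

*Coordinates with $\beta_i>0$.* Here $0<\theta\lambda_i<1$, so the error in the bracket of (3.11), restricted to these coordinates, has norm at most $2\nu$. Measure coordinate $i$ from the minimizer of $F_i$ and write it as $\xi_i+\zeta_i$. The part $\xi_i$ starts from the initial value and follows (3.11) with the same numbers $a$ and no errors.

By Lemma 3.3(iii), the numbers $a/(4\theta)$ in block $j$ form a prefix of $W_j$. We apply Lemma 3.1 with $z=4\theta\beta_i$. The part of $\zeta$ created in block $j$ has norm at most $CJ^2T_j\nu$, and later blocks do not increase it. Hence $\|\zeta\|\le CZ$ throughout. We claim that at the end of the sweep
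$$\sum_i\beta_i\zeta_i^2\le CZ^2/t. \tag{3.12}$$

If $t=\theta$, this follows from $\beta_i\le1/(4\theta)$. Otherwise, for each $j$ put $m=\min\{j,j_*\}$. If $m\ge2$, the error created in block $j$ is later multiplied by $P_{W_{m-1}}$, and Lemma 3.1(ii) gives
$$\sqrt{\beta_i}\,|P_{W_{m-1}}(4\theta\beta_i)|\le C/\sqrt{T_m}.$$
This bound also holds for $m=1$, when the list is empty. The square root of the left side of (3.12) is therefore at most
$$CJ^2\nu\sum_{j\le j_0}T_j\big/\sqrt{T_{\min\{j,j_*\}}}\le CZ/\sqrt t,$$
which proves the claim.

Let $\eta_i$ be the value of $\xi_i$ at the start of block $j_*$, or at $y_0$ if $t=\theta$. Its modulus is at most that of the initial value. Put $\mu_i=t\beta_i/16$. At the end of the sweep,
$$|\xi_i|\le|\eta_i|/(1+\mu_i).$$
This follows from Lemma 3.1(ii) if $j_*\ge2$, and from $|P_U|\le1-z$ in the other cases. Since $(\xi_i+\zeta_i)^2\le(1+\mu_i)\xi_i^2+(1+1/\mu_i)\zeta_i^2$, relation (3.10) holds with
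$$D_i=\frac{\beta_i\mu_i\eta_i^2}{2(1+\mu_i)},\qquad \omega_i=\Big(\frac{\beta_i}2+\frac8t\Big)\zeta_i^2.$$

*A lower bound for $\mathcal D$.* If test (b) ends the sweep, then $\|u(y)\|\ge b/(4\theta)-2\nu\ge b/(8\theta)$. Hence $\mathcal D\ge b^2/(64t)$.

Otherwise block $j_*$ moves the point by at least $b/3$. In a coordinate with $\beta_i\le0$, its squared displacement is at most $2tD_i$, by the Cauchy–Schwarz inequality. In a coordinate with $\beta_i>0$, Lemma 3.1(iii) bounds the squared displacement of $\xi_i$ by $\min\{2,t\beta_i\}^2\eta_i^2\le CtD_i$. Therefore
$$b/3\le C\Big(t\sum_iD_i\Big)^{1/2}+CZ.$$
Since $Z\le C\kappa_3^2b$, this and (3.10) give $\mathcal D\ge\sum_iD_i-\sum_i\omega_i\ge cb^2/t$.

In both cases $t\le48b/\varepsilon$, so $\mathcal D\ge cb\varepsilon$. The positive $\delta_i$ sum to at most $CZ^2/t\le C\kappa_3\mathcal D$, which gives the second part of (3.9). □

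**Lemma 3.5.** *Every completed cycle reduces $E$ by at least $cb\varepsilon$.*

*Proof.* For a cycle without a sweep, this follows from (3.5), (3.1), $G>\varepsilon$ and the test in Step 2.

Suppose that a sweep leads from $y_0$ to $y$, and that the reflection leads from $y$ to $x'$. Let $G,d,v,R$ refer to $y$. The trapezoidal rule and Lemma 3.3(ii) give
$$f(y)-f(y_0)\le\kappa_2\Delta\big(G+\|g(y_0)\|\big)+C\Delta^3.$$
By (3.7), it follows that
$$E(y)-E(y_0)\le\Big[1+C\kappa_2-(1-\kappa_2)\frac{\theta G}\Delta\Big]\frac{\Delta^2}\theta+C\Delta^3. \tag{3.13}$$
The bracket is always at most $C\kappa_2$, by Lemma 3.3(ii).

If $\theta G>(1+\kappa_1)\Delta$, the bracket is at most $-\kappa_1+C\kappa_2$. If $\|v\|>\kappa_1G$, then (3.5) shows that the reflection gains at least $c\kappa_1^2\Delta^2/\theta-C\Delta^3$. Note that $\Delta^2/\theta\ge b\varepsilon/(2\kappa_2^2)$. In either of these cases the lemma follows from (3.1), (3.5) and (3.13), provided $\kappa_2$ is small compared with $\kappa_1^2$.

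It remains to treat the case $\theta G\le(1+\kappa_1)\Delta$ and $\|v\|\le\kappa_1G$. Then Lemma 3.4 applies, $\theta G/\Delta=1+O(\kappa_1)$, and
$$\chi:=1-\theta R=O(\kappa_1).$$
By (3.1) and (3.9), $\Delta^3\le C\kappa_3\mathcal D$.

We first show that $\chi$ is controlled by $\mathcal D$. Consider
$$Q(x)=\theta g(x)^Tu(x)=\sum_i\theta(1-\theta\lambda_i)[g(x)]_i^2.$$
The terms with $|\theta\lambda_i|>2$ have total modulus at most $\theta\|u(x)\|^2$. In the other terms, replacing $g$ by $\nabla\varphi$ at $y_0$ or $y$ changes the sum by $O(\Delta^3)$. After this replacement, the $i$-th term changes from $y_0$ to $y$ by exactly $2\theta\lambda_i\delta_i$. Hence, by (3.7) and (3.9),
$$|Q(y)|\le|Q(y_0)|+4\sum_i|\delta_i|+\theta\|u(y)\|^2+\theta\|u(y_0)\|^2+C\Delta^3\le C\mathcal D.$$
By (3.4), $u(y)=\chi g(y)+(\theta G/\Delta)v_\perp+O(\nu)$. Thus $Q(y)=\chi\theta G^2+O(\Delta^3)$, and we obtain
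$$|\chi|\theta G^2\le C\mathcal D,\qquad \theta\|u(y)\|^2\le C\theta\|v_\perp\|^2+C\kappa_1\mathcal D. \tag{3.14}$$

We now use (3.6). Its square-root term gains at least $c\theta\|v_\perp\|^2$. For the other terms we have the identity
$$\frac{G^2}{2R}+\frac{\Delta^2R}2=\frac{\theta G^2}2+\frac{\Delta^2}{2\theta}+\chi\Big(\frac{G^2}{2R}-\frac{\Delta^2}{2\theta}\Big).$$
The last bracket is $O(\kappa_1)\theta G^2$, so by (3.14) the last term is $O(\kappa_1\mathcal D)$. Also $f(y)-\theta G^2/2=F(y)+O(\Delta^3)$. Therefore
$$E(x')\le F(y)-\frac{\Delta^2}{2\theta}-c\theta\|u(y)\|^2+C\kappa_1\mathcal D.$$
The arithmetic–geometric mean inequality gives $F(y_0)-\Delta^2/(2\theta)\le E(y_0)$. With (3.9), we conclude that
$$E(x')\le E(y_0)-(c-C\kappa_1)\mathcal D.$$
For small $\kappa_1$ this proves the lemma. □

We can now prove the upper bound.

**Theorem 3.6.** *Assume (1.2) and (2.2). Algorithm 2.1 reaches a point with $\|g\|\le\varepsilon$ after*
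$$O\big(J^{1/2}\Delta^{-1/2}\varepsilon^{-3/2}\big) \tag{3.15}$$
*steps and gradient evaluations. Every step has the form (1.3) with $3\Delta/4\le\Delta_k\le3\Delta$, and the iterates are $(4,50\Delta^2)$-admissible. For $\Delta=\kappa_3\sqrt\varepsilon/J$, the bound is $O(\varepsilon^{-7/4}\ln(1/\varepsilon))$.*

*Proof.* By Lemma 3.5 and the lower bound on $E$, there are $O(1/(b\varepsilon))$ cycles. A sweep uses $O(2^{j_0})=O(\sqrt{b/\varepsilon})$ evaluations, and the rest of a cycle uses $O(1)$. Since $b=\kappa_2\Delta/J\ge\kappa_2\varepsilon$, we obtain (3.15). Lemmas 3.2 and 3.3 give the step lengths, and hence (1.4) with $\tau=4$.

It remains to check (1.5). A sweep starts with $\|g(y_0)\|\le2\Delta$, so $E$ stays within $20\Delta^2$ of $E(y_0)$ during its cycle. By Lemma 3.5,
$$E(x_j)\le E(x_k)+40\Delta^2\le f(x_k)+40\Delta^2$$
whenever $k\le j$ and $x_j$ is not the final point.

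By (1.2), a step from a point with $\|g\|>2\Delta$ reduces $f$, and no step raises $f$ by more than $9\Delta^2/2$. Given $k<l$, let $j$ be the last index in $[k,l-1]$ with $\|g_j\|\le2\Delta$. If there is none, then $f(x_l)\le f(x_k)$. Otherwise
$$f(x_l)\le f(x_j)+\tfrac92\Delta^2\le E(x_j)+\tfrac{13}2\Delta^2\le f(x_k)+50\Delta^2.\qquad\square$$

**Remark 3.1.** The algorithm is given the Lipschitz constants through the normalization (1.2). It evaluates gradients only at the iterates and on the current steepest descent ray. It needs no function values, because every step passes the test (1.5) with $\sigma=50\Delta^2$.

## 4. A Matching Lower Bound

We construct one curved valley on which every admissible sequence is slow, even if it is chosen with full knowledge of $f$. Fix $\tau>1$. Let $\varepsilon$ be sufficiently small, depending on $\tau$, and let $0\le\sigma\le\varepsilon$. Put
$$\mu=16\varepsilon^2,\qquad Y=\frac1{4\varepsilon},\qquad \ell=\frac\varepsilon8,\qquad \nu=\varepsilon^8,\qquad q=\lceil2\varepsilon^{-4}\rceil.$$
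Let $\lambda_0,\dots,\lambda_q$ be equally spaced from $\mu$ to $1/2$. Fix a smooth function $\psi:R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. The variables are $y$ and $z_{ij}$, where $0\le i\le q$ and $0\le j\le Y/\ell$. We take $x_1=0$ and
$$f(y,z)=\frac\mu2(y-Y)^2+\frac12\sum_{i,j}\lambda_iz_{ij}^2-\nu\ell\sum_{i,j}\psi(y/\ell-j)\sin(z_{ij}/\ell). \tag{4.1}$$

At each point at most three values of $j$ contribute to the last term. Its derivatives of order $k\le3$ therefore have norm $O(\nu q\ell^{1-k})=O(\varepsilon^{5-k})$. Let $A$ be the Hessian of the quadratic part. Then $f(0)=1/2$, the conditions (1.2) hold, and
$$\tfrac12A\preceq\nabla^2f\preceq\tfrac32A. \tag{4.2}$$
In particular $f$ is convex. Moreover,
$$\tfrac32\varepsilon\le-\partial f/\partial y\le\tfrac92\varepsilon\qquad\text{for }0\le y\le Y/2. \tag{4.3}$$

Consider a $(\tau,\sigma)$-admissible sequence that reaches $\|g\|\le\varepsilon$, and write $s_k=-h_kg_k$. By (4.3), $y_k$ increases until some step $N$ takes it beyond $Y/2$. We have $\|g_k\|>\varepsilon$ for $k\le N$, and
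$$T:=\sum_{k=1}^Nh_k\ge\frac1{36\varepsilon^2}. \tag{4.4}$$
We assume $N\le\varepsilon^{-2}$, since otherwise Theorem 4.3 below holds trivially.

**Lemma 4.1.** *If $I\subset\{1,\dots,N\}$ is a set of consecutive indices and $\mu\le a\le1$, then*
$$\prod_{k\in I}(1+ah_k)\le\varepsilon^{-10}\exp\big(5|I|\sqrt a\big). \tag{4.5}$$

*Proof.* A factor with $h_k<1$ is at most $\exp(5\sqrt a)$. We may therefore assume that $I=\{k,\dots,l\}$ with $h_k\ge1$.

Put $j=\lfloor y_k/\ell\rfloor$. The variables $z_{ij}$ stay at zero as long as $y\le(j-1)\ell$. By (4.3), the steps before step $k$ that start with $y>(j-1)\ell$ have total stepsize at most $2\ell/(\frac32\varepsilon)=1/6$. Hence $|z_{ij}|\le\nu/6$ at $x_k$. Step $k$ replaces $z_{ij}$ by
$$(1-h_k\lambda_i)z_{ij}+h_k\nu\cos(z_{ij}/\ell)\ge h_k\nu/3.$$
It also takes $y$ beyond $(j+2)\ell$. The remaining steps in $I$ thus multiply $z_{ij}$ by exactly $P(\lambda_i)$, where
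$$P(\lambda)=\prod_{k<k'\le l}(1-h_{k'}\lambda).$$
By (1.5), $f(x_{l+1})\le1$, and so $|z_{ij}|\le2/\sqrt\mu$ at $x_{l+1}$. Therefore $|P(\lambda_i)|\le3/(2\varepsilon\nu h_k)$ for all $i$.

Let $n'=l-k$, let $\Lambda=\frac12-\mu\ge\frac13$, and let $\|P\|$ be the maximum of $|P|$ on $[\mu,\frac12]$. Markov's inequality gives $|P'|\le2n'^2\|P\|/\Lambda$ on this interval. Since $q\ge2n'^2$, it follows that $\|P\|\le2\max_i|P(\lambda_i)|$. The extremal growth property of Chebyshev polynomials now gives
$$P(-a)\le\|P\|\cosh\Big(n'\operatorname{arccosh}\Big(1+\frac{2(a+\mu)}\Lambda\Big)\Big)\le\frac3{\varepsilon\nu h_k}\exp\big(5n'\sqrt a\big).$$
Multiplying by $1+ah_k\le2h_k$ proves (4.5). □

Let $m=\lceil\sqrt{\ln(1/\varepsilon)}\rceil$ and $\underline f_k=\min_{i\le k}f(x_i)$. For $m<k\le N$ define
$$S_k=\sum_{i=k-m}^{k-1}h_i,\qquad d_k=\underline f_{k-m}-\underline f_k\ge0.$$
Then $\sum_kS_k\le mT$ and $\sum_kd_k\le m$. The next lemma shows that a very large stepsize must be preceded by a large fall in $f$ or by still larger stepsizes.

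**Lemma 4.2.** *Put $K=576\,m\,\tau^{2m}\exp(10m+5)$. For $m<k\le N$,*
$$h_k^2\le K\big(\varepsilon^{-2}(\sigma+d_k)+S_k\big). \tag{4.6}$$

*Proof.* Let $I=\{k-m,\dots,k-1\}$ and
$$D=\max_{i\in I}h_i\|g_i\|^2=\max_{i\in I}\Delta_i^2/h_i.$$
By (4.5) with $a=1$, some index in $I$ has stepsize at most $\exp(10m+5)$. By (1.4), every radius in $I$ is at least $\tau^{-m}\Delta_k$. Hence
$$h_k^2\|g_k\|^2\le\tau^{2m}\exp(10m+5)\,D.$$
Since $\|g_k\|>\varepsilon$, it suffices to prove
$$D\le48(\sigma+d_k)+576\,mS_k\|g_k\|^2. \tag{4.7}$$

We may assume $D\ge\sigma$. Let $i$ attain the maximum that defines $D$. By (1.5) and (4.2),
$$D\ge f(x_{i+1})-f(x_i)\ge-D+\tfrac14s_i^TAs_i,$$
so $s_i^TAs_i\le8D$. By (4.2) again, the point $\hat x=x_i+s_i/12$ satisfies $f(\hat x)\le f(x_i)-D/24$. Also
$$\|x_k-\hat x\|\le\sum_{j\in I}\Delta_j\le\sqrt{mS_kD}.$$
Convexity gives
$$f(x_k)\le f(\hat x)+\|g_k\|\sqrt{mS_kD}\le f(x_i)-\frac D{48}+12mS_k\|g_k\|^2.$$
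Finally, (1.5) gives $f(x_i)-f(x_k)\le\sigma+d_k$. This proves (4.7). □

**Theorem 4.3.** *For each $\tau>1$ there are $C_\tau,\varepsilon_\tau>0$ with the following property. Let $0<\varepsilon\le\varepsilon_\tau$, $0\le\sigma\le\varepsilon$ and $\bar\sigma=\max\{\sigma,\varepsilon^2\}$. On the function (4.1), every $(\tau,\sigma)$-admissible sequence from $x_1=0$ needs at least*
$$\varepsilon^{-3/2}\bar\sigma^{-1/4}\exp\big(-C_\tau\sqrt{\ln(1/\varepsilon)}\big)$$
*steps to reach $\|g\|\le\varepsilon$.*

*Proof.* Put $H=300mK\sqrt{\bar\sigma}/\varepsilon$, so that $H^2\ge2K\sigma/\varepsilon^2$. If $k>m$ and $h_k>H$, then (4.6) gives
$$Hh_k\le h_k^2\le2K(\varepsilon^{-2}d_k+S_k).$$
By (4.4), these stepsizes sum to at most $2Km(\varepsilon^{-2}+T)/H\le74KmT/H\le T/4$. The first $m$ stepsizes sum to at most $m\tau^m/\varepsilon\le T/4$. Therefore the stepsizes not exceeding $H$ sum to at least $T/2$.

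Since $1\le H\le\varepsilon^{-1/2-o(1)}$, we may apply (4.5) to all $N$ steps with $a=1/H$. Using $\ln(1+t)\ge t/2$ on $[0,1]$, we get
$$\frac T{4H}\le10\ln\frac1\varepsilon+\frac{5N}{\sqrt H}.$$
For small $\varepsilon$ the logarithmic term is at most half of the left side. Hence $N\ge T/(40\sqrt H)$. The theorem follows from (4.4) and $\ln(mK)=O_\tau(m)$. □

**Corollary 4.4.** *Run the algorithm of Dai and Xu [6] on (4.1), with zero model Hessians, exact subproblem solutions and initial radius at most $1$. For every memory length and every choice of weights, it needs at least $\varepsilon^{-2+o(1)}$ iterations.*

*Proof.* That algorithm accepts a step exactly when it reduces $f$, and it enlarges the radius by at most a factor $\tau_1$. Since $f$ is convex, if a trial step fails, then every longer trial step from the same point fails too. An accepted step is therefore no longer than the first trial step at its starting point. So the accepted steps are $(\tau_1,0)$-admissible, and Theorem 4.3 applies. □

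The two bounds together give our main result.

**Theorem 4.5.** *Fix $\tau\ge4$. For all sufficiently small $\varepsilon$ and all $0\le\sigma\le\varepsilon$, with $\bar\sigma=\max\{\sigma,\varepsilon^2\}$,*
$$\exp\big(-C_\tau\sqrt{\ln(1/\varepsilon)}\big)\ \le\ \frac{N(\varepsilon,\sigma,\tau)}{\varepsilon^{-3/2}\,\bar\sigma^{-1/4}}\ \le\ C\ln(1/\varepsilon),$$
*where $C$ is absolute and $C_\tau$ depends only on $\tau$.*

*Proof.* The lower bound is Theorem 4.3. For the upper bound, put
$$\Delta=\min\{\sqrt{\sigma/50},\ \kappa_3\sqrt\varepsilon/J\}.$$
Suppose first that $\Delta\ge J\varepsilon$. Then $\bar\sigma=\sigma$, and $\Delta$ is at least a constant multiple of $\sqrt\sigma/J$. Theorem 3.6 gives the result.

Otherwise $\bar\sigma\le50J^2\varepsilon^2$. We then use the constant radius $\Delta_k=\varepsilon$. Each step reduces $f$ by at least $\varepsilon^2/2$, so the cost is $O(\varepsilon^{-2})=O(J^{1/2}\varepsilon^{-3/2}\bar\sigma^{-1/4})$. □

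## 5. Conclusions

For TR algorithms with an exactly minimized linear model and an expansion factor $\tau\ge4$, an uphill allowance $\sigma=\varepsilon^a$ with $1\le a\le2$ gives the worst-case exponent $(6+a)/4$ on the class (1.2). With $a=1$, steps of nearly constant length attain the optimal first-order exponent. With no allowance, no radius rule in this class improves the exponent $2$. Averaging past ratios therefore cannot take the place of nonmonotone acceptance here.

The lower bound uses a dimension polynomial in $1/\varepsilon$, and it does not cover quasi-Newton steps, which leave the gradient direction. The constants in Algorithm 2.1 have not been optimized, and we make no claim about its practical speed. It remains open whether a rule that uses only reduction ratios can attain the same rate.
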